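# Learning and Covering Arbitrary Sums of Independent Random Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The known sparse covers and learning algorithms for sums $S=X_1+\dots+X_n$ of independent integer random variables need summands that have a small common support or obey a central limit theorem. We ask (i) what structure remains when the summands are arbitrary, and (ii) exactly when the sample complexity is independent of $n$ and of the support.

For (i), we prove a structure theorem that assumes nothing about the summands and holds in every countable abelian group. If $S$ has entropy $h$, then it is $\epsilon$-close in total variation to a sum of $\mathrm{poly}(h/\epsilon)$ original summands, $\tilde O(h)$ variables with small support, and a compound Poisson variable with $\tilde O(h)$ expected jumps. The last term vanishes for nondegenerate summands, and any sum of fair coins is $\epsilon$-close to a sum of $O(h^2/\epsilon^2)$ fair coins. As a consequence, sums of nondegenerate Bernoulli variables with unknown weights in $\{1,\dots,N\}$ can be learned from $\mathrm{poly}(\log N,1/\epsilon)$ samples, for any $n$. The previous bound was $\tilde O(N/\epsilon^2)$.

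For (ii), we show that the guarantee holds, stably under small relative perturbations of the summands, if and only if they satisfy a uniform version of Feller's compactness condition. In that case we give a polynomial-time learner.

## 1 Introduction

We are given independent samples of $S=X_1+\dots+X_n$, where the $X_i$ are unknown independent integer random variables. To *learn* $S$ is to output, with probability at least $2/3$, a law within total variation distance $\epsilon$ of it. An *$\epsilon$-cover* of a class is a set of laws that comes within $\epsilon$ of every member. The cover is *proper* if it lies inside the class. A cover with $M$ elements yields a learner with $O(\log M/\epsilon^2)$ samples. For a family $\mathcal D$ of laws, a *$\mathcal D$-sum of order $n$* is a sum of at most $n$ independent variables with laws in $\mathcal D$.

Sums of Bernoulli variables were covered and learned in [DP15, DDS12]. Summands in $\{0,\dots,N\}$ were treated in [DDO+13], and $\tilde\Theta(N/\epsilon^2)$ samples is the right bound for them [DKS16]. If the summands share an unknown support of size $k$ in that range, then $O(k\log N/\epsilon^2)+(1/\epsilon)^{2^{O(k^2)}}\log\log N$ samples suffice [DLS18]. Kalavasis, Stavropoulos and Zampetakis [KSZ22] allowed infinite support. Their summands are unimodal, with bounded modes, bounded fourth central moment, and no atom of mass near one.

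These results rest on a Gaussian limit or a sparse Fourier transform. Neither is available even for a random subset sum $\sum_i a_i\xi_i$, with fair bits $\xi_i$ and weights $a_i\le N$. If there are $N^{\Omega(1)}$ distinct weights, all the bounds above are $N^{\Omega(1)}$ or do not apply. When the bits may have biases of order $1/N$, $\Omega(N)$ samples are in fact necessary [DDS12].

**Challenge 1 (Arbitrary Summands).** *Is there a structure theorem in total variation for all sums of independent random variables? When does it give small proper covers?*

Call a learner *size-free* if its sample complexity depends neither on $n$ nor on the largest point of the support. The conditions of [KSZ22] are sufficient for this, and that paper asks when it is possible in general.

**Challenge 2 (Size-Free Learning).** *Which condition on the summands is both necessary and sufficient for size-free learning?*

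### 1.1 Our Contribution

**Results for arbitrary sums.** Our main result is that the complexity of a sum is controlled by its entropy. A sum with values in $\{0,\dots,nN\}$ has entropy at most $\log(nN+1)$.

**Informal Theorem 1 (Structure; Theorems 3.2 and 3.3).** *Every sum of entropy $h$ is $\epsilon$-close to the sum of $\mathrm{poly}(h/\epsilon)$ of its summands, $\tilde O(h)$ variables with $\tilde O(h/\epsilon^2)$ atoms each, and a compound Poisson variable made of rare jumps of the other summands. Under a fourth moment condition there are no rare jumps. A sum of fair coins is $\epsilon$-close to a sum of $O(h^2/\epsilon^2)$ fair coins.*

The fourth moment condition survives multiplying each summand by an arbitrary weight. This gives an exponential improvement for weighted sums.

**Informal Theorem 2 (Covering and Learning; Theorems 3.4 and 3.5).** *Sums $\sum_i a_i\xi_i$ with unknown weights $a_i\in\{1,\dots,N\}$ and biases in $[\gamma,1-\gamma]$ can be learned from $\tilde O(\log^3N/(\gamma\epsilon^4))$ samples, for any $n$. If the $\xi_i$ are replaced by variables satisfying the assumptions of [KSZ22], the weighted sums have proper covers of size $\exp(\mathrm{poly}(\log(nN),1/\epsilon))$.*

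These learners search through a cover, and we do not claim that they are efficient.

**Results for size-free learning.** We answer Challenge 2 for guarantees that survive a small relative change in the values of the summands.

**Informal Theorem 3 (Characterization; Theorems 4.2 and 4.3).** *Sums of perturbed members of $\mathcal D$ have a size-free learner if and only if $\mathcal D$ satisfies Feller's condition uniformly. If it does, polynomial time suffices.*

Under the assumptions of [KSZ22] our learner uses $\tilde O(1/\epsilon^2)$ samples and $\mathrm{poly}(1/\epsilon)$ time, where the earlier time was exponential in $1/\epsilon$. It does not need unimodality, and Feller's condition also admits summands with infinite mean.

**Technical Contributions.** We use the sum itself in place of a Gaussian. We split the summands into $\tilde O(h)$ blocks, so that each block is smoothed by $k$ disjoint groups of earlier summands. We then replace each block by its empirical distribution on a few samples. Two lemmas make this work. First, a shift that moves each of $k$ laws only moderately has a bounded likelihood ratio on their convolution, apart from mass exponentially small in $k$. Second, the errors of the blocks add in squares.

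Several tools are borrowed. Submodularity of the entropy of sums is from [KV83], and entropy increment arguments are familiar from additive combinatorics (see [Tao10]). Sampling one factor of a convolution underlies Croot–Sisask almost-periodicity [CS10] and is a case of soft covering [Wyn75]. Poissonizing rare jumps goes back to [LeC60]. Our size-free learner adapts the Fourier thresholding of [DKS16] to heavy tails. Inverse Littlewood–Offord theorems [TV09] and Cayley graph sparsifiers [KPS24] are close in spirit, but they describe the weights or the spectrum and do not approximate the law in total variation.

**Roadmap.** Section 2 treats unimodal summands. Section 3 proves the structure theorems, and Section 4 gives the characterization. The appendix contains the cited tools, the proofs of the learning results, and examples. Throughout, $\epsilon\in(0,1/2)$, $c$ and $C$ denote small and large constants, and $\tilde O$ hides polylogarithmic factors in its argument and in $1/\epsilon$.

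## 2 Warm-Up: Structure and Learning of Unimodal Sums

We first keep the unimodality assumption of [KSZ22] and drop all the others. A convolution of two unimodal laws can already have any number of modes [Sat93]. Even so, a sum is no harder to learn than a single summand.

**Theorem 2.1 (Unimodal Sums).** *Let $S$ be a sum of independent unimodal integer random variables, with mass at least $1-\epsilon$ on an interval of $N\ge2$ integers. Then $S$ is $O(\epsilon)$-close to a histogram with $O(\log N/\epsilon)$ pieces. Hence it can be learned to accuracy $O(\epsilon)$ from $O(\log N/\epsilon^3)$ samples, in nearly linear time.*

For $\epsilon\ge N^{-c}$ this sample bound is optimal already for one monotone summand [Bir87].

*Proof.* For $z\in\mathbb R$ put $D_z(f)=\sum_x|x-z|\,|f(x+1)-f(x)|$. Following Birgé, fix $\eta\in(0,1]$ and partition the interval outwards from $z$, giving $\lfloor\eta d\rfloor+1$ points to a cell that starts at distance $d$. There are $O(\log N/\eta)$ cells. Averaging $f$ on each cell changes it by at most $2\eta D_z(f)$ in $\ell^1$. We will split the law of $S$ into parts, each with small $D_z$ for its own center $z$.

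Translate all modes to $0$. By considering level sets, $X_i$ is uniform on a random interval containing $0$. Let this interval have $\ell_i+1$ points and midpoint $y_i$, so that $|y_i|\le\ell_i$. Put $y=\sum y_i$ and $V^2=\sum\ell_i^2$.

Given the intervals, the mass function $f$ of $S$ is log-concave and symmetric about $y$, with variance at least $V^2/12$. It is a mixture of uniform laws centered at $y$, so $D_y(f)\le1$. Also $\max f\le C/(1+V)$ by Fact A.4. Therefore
$$D_z(f)\le1+C|y-z|/(1+V).$$

Let $q(t)=\sum_i\mathbb E\min(\ell_i^2/t^2,1)$. For $j\ge0$, choose $t_j\ge1$ with $q(t_j)=2^j$, or put $t_j=0$ if $q(1)<2^j$. Define the *level* to be the least $j$ with $V\ge t_j$. If $V<t_j$, then $Z=\sum_i\min(\ell_i^2/t_j^2,1)<1$, while $\mathbb Ee^{-Z}\le e^{-2^j/2}$. So the level exceeds $j$ with probability at most $e^{1-2^j/2}$.

Let $A_j=\sum_iy_i\mathbf 1\{\ell_i\le t_j\}$, $z_j=\mathbb EA_j$, and $R_j=\#\{i:\ell_i>t_j\}$. Then $\operatorname{Var}A_j\le2^jt_j^2$ and $\mathbb ER_j^2\le2\cdot4^j$. At level $j$,
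$$|y-z_j|/(1+V)\le|A_j-z_j|/(1+t_j)+R_j.$$
By Cauchy–Schwarz, $f_j=\mathbb E[f\,\mathbf 1\{\text{level}=j\}]$ satisfies $D_{z_j}(f_j)\le C2^je^{-2^j/8}$.

Discard the levels with $2^j>C\log(1/\epsilon)$, which have total mass at most $\epsilon$. Flatten each remaining $f_j$ with $\eta=\min(1,2^j\epsilon)$. The errors sum to $O(\epsilon)$ and the numbers of cells sum to $O(\log N/\epsilon)$. Fact A.2 gives the learner. ∎

## 3 Structure and Learning of Arbitrary Sums

### 3.1 Preliminaries and Definitions

Let $G$ be a countable abelian group. A product of measures means their convolution, $\delta_a$ is the point mass at $a$, and $\|\cdot\|$ is the $\ell^1$ norm. We write $\mathcal L(X)$ for the law of $X$, $X_B=\sum_{i\in B}X_i$, and $\tilde X=X-X'$ for an independent copy $X'$. The compound Poisson law with finite jump measure $\nu$ is $\mathrm{CP}(\nu)=\exp(\nu-\|\nu\|\delta_0)$.

**Gauges.** A *gauge* is a function $\rho:G\to[0,\infty)$ with $\rho(0)=0$, $\rho(-a)=\rho(a)$ and $\rho(a+b)\le\rho(a)+\rho(b)$.

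**Definition 3.1.** For $\kappa\ge1$, $X$ is *$\kappa$-reasonable* if $\mathbb E\rho(\tilde X)^4\le\kappa(\mathbb E\rho(\tilde X)^2)^2$ for every bounded gauge $\rho$.

Homomorphisms preserve this property, and so does multiplication by a weight. A Bernoulli variable with bias in $[\gamma,1-\gamma]$ is $(1/\gamma)$-reasonable. Appendix D gives more examples.

Every law $P$ defines the gauge $\rho_P(a)=\|\sqrt{\delta_aP}-\sqrt P\|_2$, and $d_{TV}(\delta_aP,P)\le\rho_P(a)$.

**Entropy.** Let $H$ be Shannon entropy in nats. For independent $Y,W$ of finite entropy, let $\iota(Y;W)=H(Y+W)-H(W)$. This is the mutual information of $Y$ and $Y+W$. It is nonnegative, and data processing gives $\iota(Y+Z;W)\le\iota(Y;W)+\iota(Z;W)$ for independent $Y,Z,W$. If $W\sim P$, then
$$\mathbb E\rho_P(\tilde Y)^2\le2\,\iota(Y;W).\tag{1}$$
Indeed, let $Q=\mathcal L(Y+W)$. Then
$$\iota(Y;W)=\mathbb E\,D_{KL}(\delta_YP\,\|\,Q)\ge\mathbb E\|\sqrt{\delta_YP}-\sqrt Q\|_2^2\ge\tfrac12\mathbb E\|\sqrt{\delta_YP}-\sqrt{\delta_{Y'}P}\|_2^2.$$

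**Triangular discrimination.** For nonnegative $A,A'$ let $\Delta(A,A')=\sum_x(A(x)-A'(x))^2/(A(x)+A'(x))$. It is jointly convex, so convolution with a law does not increase it. For laws, $d_{TV}^2\le\Delta/2$.

The function $\phi_p(u)=(u-p)^2/(u+p)=u-3p+4p^2/(u+p)$, with $\phi_0(u)=u$, satisfies $|\phi_p'|\le3$ and
$$\phi_p(v)-\phi_p(u)-\phi_p'(u)(v-u)=\frac{4p^2(v-u)^2}{(u+p)^2(v+p)}\le\frac{4(v-u)^2}{u+v}.\tag{2}$$
In particular $\Delta$ is $3$-Lipschitz in each argument. If $A-A'=g+e$, then comparing $A$ with $(A'+g)_+$ gives
$$\Delta(A,A')\le\sum_x\frac{g(x)^2}{A'(x)}+3\|e\|.\tag{3}$$

### 3.2 Main Results

**Theorem 3.2 (Structure of Arbitrary Sums).** *Let $S=X_1+\dots+X_n$ be a sum of independent $G$-valued random variables with $H(S)\le h$, where $h\ge2$. Let $k=\lceil C\log(h/\epsilon)\rceil$. There are $r=O(k^2h)$, $m=O(k^3h/\epsilon^2)$ and $I\subseteq[n]$ such that*
$$d_{TV}\big(S,\ X_I+U_1+\dots+U_r+Z\big)\le\epsilon,\tag{4}$$
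*where the terms are independent and each $U_j$ is uniform on a multiset of $m$ points.*

**(a)** *In general, we can take $|I|=O(k^7h^3/\epsilon^4)$ and $Z\sim\mathrm{CP}(\nu)$, where $\|\nu\|=O(k^3h)$ and $\nu\le\sum_{i\notin I}\mathcal L(X_i-x_i)$ for some $x_i\in G$.*

**(b)** *If every $X_i$ is $\kappa$-reasonable, we can take $|I|=O(\kappa k^6h^2/\epsilon^2)$ and $Z=0$. Moreover, $[n]\setminus I$ has a partition $B_1,\dots,B_r$ such that (4) holds with probability at least $1/2$ when the points of $U_j$ are independent samples of $X_{B_j}$.*

A *fair coin* is a variable that is uniform on two, possibly equal, points of $G$. For these the approximation stays inside the class.

**Theorem 3.3 (Sparsifying Fair Coins).** *Every sum of independent fair coins with entropy at most $h$, where $h\ge2$, is $\epsilon$-close to a sum of $O(h^2/\epsilon^2)$ independent fair coins.*

The weights $1,2,4,\dots$ show that $\Omega(h)$ coins can be necessary. The next two consequences are proved in Appendix B.

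**Theorem 3.4 (Proper Covers).** *Let $n,N\ge2$. Let $\mathcal D$ be any family of $\kappa$-reasonable laws on $\mathbb Z$ with $\mathbb E|X|\le N$, and let $M(\epsilon)$ be the least size of an $\epsilon$-cover of $\mathcal D$. For some $T=\tilde O(\kappa\log^2(nN)/\epsilon^2)$, the $\mathcal D$-sums of order $n$ have a proper $\epsilon$-cover of size at most $(nNT\cdot M(\epsilon/T))^T$.*

**Theorem 3.5 (Learning Weighted Sums).** *Let $S=\sum_{i\le n}a_i\xi_i$, where $a_i\in\{1,\dots,N\}$, $N\ge2$, and the $\xi_i$ are independent Bernoulli variables with biases in $[\gamma,1-\gamma]$. Given only $N$, $\gamma$ and $\epsilon$, one can learn $S$ from $\tilde O(\log^3N/(\gamma\epsilon^4))$ samples.*

A power of $\log N$ is unavoidable. With weights $1,2,4,\dots$ and $\gamma\le1/3$, the problem contains that of learning a product law on $\log_2N$ bits, which takes $\Omega(\log N/\epsilon^2)$ samples.

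### 3.3 Sparsifying a Single Block

In this subsection we fix laws $P_1,\dots,P_k$, called *smoothers*, and put
$$P=P_1\cdots P_k,\qquad\rho^2=\frac1k\sum_j\rho_{P_j}^2.$$
Then $\rho$ is a gauge, and $d_{TV}(\delta_aP,P)\le\min_j\rho_{P_j}(a)\le\rho(a)$.

**Lemma 3.6 (Domination).** *For every $a\in G$, $\|(\delta_aP-kP)_+\|\le\prod_j\rho_{P_j}(a)\le\rho(a)^k$.*

*Proof.* Let $g_j=\min(P_j,\delta_{-a}P_j)$ and $e_j=P_j-g_j$. Then $\delta_ag_j\le P_j$, $0\le e_j\le P_j$, and $\|e_j\|\le\rho_{P_j}(a)$. Expand
$$\delta_aP=\sum_{j=1}^ke_1\cdots e_{j-1}(\delta_ag_j)P_{j+1}\cdots P_k+\delta_ae_1\cdots e_k.$$
Each of the first $k$ terms is at most $P$ pointwise, which gives the first inequality. The second is the AM–GM inequality. ∎

**Lemma 3.7 (Sampling).** *Let $Y\sim\mu$, and let $\hat\mu$ be the empirical law of $m$ independent copies of $Y$. Then*
$$\mathbb E\Delta(\hat\mu P,\mu P)\le k/m+6\,\mathbb E\min(1,\rho(\tilde Y)^k).$$

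*Proof.* Let $Q=\mu P$, $f_y=\min(\delta_yP,kQ)$, and $e_y=(\delta_yP-kQ)_+$. By convexity, $e_y\le\mathbb E(\delta_yP-k\delta_{Y'}P)_+$. Lemma 3.6 then gives $\mathbb E\|e_Y\|\le\mathbb E\min(1,\rho(\tilde Y)^k)$.

Write $\hat\mu P-Q=g+e$, where $g$ and $e$ are the centered sample averages of $f_Y$ and $e_Y$. Then $\mathbb E\|e\|\le2\mathbb E\|e_Y\|$. Also $\mathbb Eg(x)^2\le\mathbb Ef_Y(x)^2/m\le kQ(x)^2/m$. Apply (3). ∎

Entropy controls only the second moment of $\rho$, whereas Lemma 3.7 needs the $k$-th. The next lemma supplies the higher moments.

**Lemma 3.8 (Moments).** *Suppose $\mathbb E\rho(\tilde X_B)^2\le4\beta$. There is a gauge $\rho_0$ with*
$$\rho_0\le\rho\le\rho_0+4\sqrt\beta,\qquad\sum_{i\in B}\mathbb E\rho_0(\tilde X_i)^2\le8\beta,$$
*such that for all independent symmetric $Z_i$ and all $p\ge2$,*
$$\Big\|\rho_0\Big(\sum_iZ_i\Big)\Big\|_{L^p}\le\frac\pi2\sqrt p\ \Big\|\sum_i\rho_0(Z_i)^2\Big\|_{L^{p/2}}^{1/2}.$$

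*Proof.* By Plancherel's theorem, $\rho(a)^2=\int|1-\chi(a)|^2\,d\omega(\chi)$ for a probability measure $\omega$ on the characters of $G$. Let $\psi(\chi)=\sum_{i\in B}(1-|\mathbb E\chi(X_i)|^2)$. Then
$$\mathbb E|1-\chi(\tilde X_B)|^2=2\Big(1-\prod_{i\in B}|\mathbb E\chi(X_i)|^2\Big)\ge2(1-e^{-\psi})\ge\min(\psi,1).$$
So $\int\min(\psi,1)\,d\omega\le4\beta$. Define $\rho_0(a)^2=\int_{\psi\le1}|1-\chi(a)|^2\,d\omega$. Then $0\le\rho^2-\rho_0^2\le4\,\omega(\psi>1)\le16\beta$, and $\sum_{i\in B}\mathbb E\rho_0(\tilde X_i)^2=2\int_{\psi\le1}\psi\,d\omega\le8\beta$.

For the last claim, multiply the $Z_i$ by independent signs $s_i$ and condition on the $Z_i$. Write $\chi(Z_i)=e^{\mathrm i\theta_i}$ with $|\theta_i|\le\pi$. Then $|1-\chi(\sum s_iZ_i)|\le|\sum s_i\theta_i|$ and $|\theta_i|\le\frac\pi2|1-\chi(Z_i)|$. The inequalities of Minkowski and Khintchine give
$$\Big\|\rho_0\Big(\sum_is_iZ_i\Big)^2\Big\|_{L^{p/2}(s)}\le\int_{\psi\le1}p\sum_i\theta_i^2\,d\omega\le\frac{\pi^2p}4\sum_i\rho_0(Z_i)^2.$$
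Now take the $L^{p/2}$ norm over the $Z_i$. ∎

### 3.4 Sparsifying the Sum

We first find the smoothers inside the sum.

**Lemma 3.9 (Partition).** *Let $H(S)\le h$, $k\ge1$ and $0<\tau\le\beta$. There is an ordered partition of $[n]$ into at most $kh/\tau$ exceptional singletons and at most $kh/\beta+1$ blocks, with the following property. Each block $B$ has smoothers $P_1,\dots,P_k$, which are the laws of the sums over $k$ disjoint sets of indices from earlier parts, and their gauge $\rho$ satisfies*
$$\mathbb E\rho(\tilde X_B)^2\le4\beta,\qquad\mathbb E\rho(\tilde X_i)^2\le2\tau\quad(i\in B).$$

*Proof.* Start with $W_1=\dots=W_k=0$. For a set $B$ of unused indices, let $\iota(B)=\frac1k\sum_j\iota(X_B;W_j)$. While unused indices remain, form the next part as follows.

- If an unused $i$ has $\iota(\{i\})>\tau$, make it an exceptional singleton.
- Otherwise, add unused indices to a block $B$ one at a time, until $\iota(B)\ge\beta$ or none is left. By subadditivity, $\iota(B)\le\beta+\tau\le2\beta$. The smoothers of $B$ are the laws of the current $W_j$, and (1) gives the stated bounds.

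In both cases, add the sum of the new part to the $W_j$ whose entropy it increases most.

Each $W_j$ is a partial sum of $S$, so $\sum_jH(W_j)\le kh$ throughout. This quantity grows by more than $\tau$ for each exceptional singleton. It grows by at least $\beta$ for each block except possibly the last. ∎

**Lemma 3.10 (Errors Add in Squares).** *Let $\mu_1,\dots,\mu_R$ be laws, and let $\hat\mu_1,\dots,\hat\mu_R$ be independent random laws. With $F_b=\mu_1\cdots\mu_{b-1}$,*
$$\mathbb E\Delta\Big(\prod_b\hat\mu_b,\prod_b\mu_b\Big)\le\sum_b\Big(4\,\mathbb E\Delta(\hat\mu_bF_b,\mu_bF_b)+3\|(\mathbb E\hat\mu_b-\mu_b)F_b\|\Big).$$

*Proof.* Let $A_b=\mu_1\cdots\mu_b\,\hat\mu_{b+1}\cdots\hat\mu_R$. Apply (2) with $p=A_R(x)$, $u=A_b(x)$ and $v=A_{b-1}(x)$, and sum over $x$:
$$\Delta(A_{b-1},A_R)-\Delta(A_b,A_R)\le\sum_x\phi'_{A_R(x)}(A_b(x))\,(A_{b-1}-A_b)(x)+4\Delta(A_{b-1},A_b).$$
Condition on $\hat\mu_{b+1},\dots,\hat\mu_R$, which fixes $A_b$. The first term on the right then has expectation at most $3\|(\mathbb E\hat\mu_b-\mu_b)F_b\|$. The second is at most $4\Delta(\hat\mu_bF_b,\mu_bF_b)$. Sum over $b$. ∎

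We apply Lemma 3.10 to the parts of Lemma 3.9 and leave the exceptional singletons unchanged. For a block, the product $P$ of its smoothers is a convolution factor of $F_b$. It therefore suffices to bound the two error terms with $P$ in place of $F_b$.

*Proof of Theorem 3.2.* Put $\beta=1/(3600k)$, $\eta^2=\beta/k$, $\bar r=kh/\beta+1$ and $m=\lceil Ck\bar r/\epsilon^2\rceil$. Apply Lemma 3.9 with a value $\tau\le\beta$ chosen below, and let $I$ be the exceptional set. For large enough constants,
$$4\bar r\,(k/m+6\cdot2^{-k})\le\epsilon^2/2.\tag{5}$$
Fix a block $B$ with law $\mu=\mathcal L(X_B)$ and gauges $\rho$ and $\rho_0$.

**Step 1: Truncation.** For $i\in B$, choose $x_i$ such that $\mathbb Ef(X_i-x_i)\le4\,\mathbb Ef(\tilde X_i)$ for each $f\in\{\rho^2,\rho_0^2,\rho_0^4\}$. By Markov's inequality, a sample of $X_i$ has this property with positive probability. Let $Y_i=X_i$ if $\rho_0(X_i-x_i)\le\eta$, and $Y_i=x_i$ otherwise. Let $p_i$ be the probability of the second case. Then
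$$\sum_{i\in B}p_i\le32\beta/\eta^2=32k,\qquad p_i\le8\tau/\eta^2=O(k^2\tau).\tag{6}$$

The variable $V=\sum_{i\in B}\rho_0(\tilde Y_i)^2$ has independent terms in $[0,4\eta^2]$, and $\mathbb EV\le128\beta$. Since $e^v\le1+2v$ on $[0,1]$, we get $\Pr[V>2\mathbb EV+4\eta^2t]\le e^{-t}$. Hence $\|V\|_{L^{k/2}}\le256\beta+2k\eta^2=258\beta$. Lemma 3.8 now gives $\|\rho(\tilde Y_B)\|_{L^k}\le30\sqrt{k\beta}=1/2$, that is,
$$\mathbb E\rho(\tilde Y_B)^k\le2^{-k}.\tag{7}$$

**Step 2: Reasonable summands.** Markov's inequality for the fourth moment gives
$$\sum_{i\in B}p_i\le\frac{4\kappa}{\eta^4}\sum_{i\in B}\big(\mathbb E\rho_0(\tilde X_i)^2\big)^2\le\frac{64\kappa\tau\beta}{\eta^4}=O(\kappa k^3\tau).$$
Let $\hat\mu$ be the empirical law of $m$ samples of $X_B$, so that $\mathbb E\hat\mu=\mu$. We have $\tilde X_B=\tilde Y_B$ except with probability $2\sum p_i$. By Lemma 3.7 and (7),
$$\mathbb E\Delta(\hat\mu P,\mu P)\le k/m+6\cdot2^{-k}+O(\kappa k^3\tau).$$
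Take $\tau=c\epsilon^2/(\kappa k^3\bar r)$. By Lemma 3.10 and (5), the expected $\Delta$ between the new sum and $S$ is at most $\epsilon^2$. So with probability at least $1/2$ we have $\Delta\le2\epsilon^2$, which implies (4). Since $|I|\le kh/\tau$, part (b) follows.

**Step 3: Rare jumps.** For general summands, let $\nu_i$ be $\mathcal L(X_i-x_i)$ restricted to $\{\rho_0>\eta\}$. Put $d_i=\nu_i-p_i\delta_0$ and $\sigma_i=\mathcal L(Y_i)$. Then $\|d_i\|\le2p_i$ and $\mathcal L(X_i)=\sigma_i+\delta_{x_i}d_i$. Hence, with the remainder measured in $\ell^1$,
$$\sigma_i\,\mathrm{CP}(\nu_i)-\mathcal L(X_i)=(\sigma_i-\delta_{x_i})d_i+O(p_i^2).$$
Also $\|(\sigma_i-\delta_{x_i})P\|\le2\mathbb E\rho(X_i-x_i)=O(\sqrt\tau)$.

Let $\hat\mu$ be the empirical law of $m$ samples of $Y_B$, convolved with $\mathrm{CP}(\sum_{i\in B}\nu_i)$. Then $\mathbb E\hat\mu=\prod_{i\in B}\sigma_i\,\mathrm{CP}(\nu_i)$. Telescoping this product and using (6),
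$$\zeta:=\|(\mathbb E\hat\mu-\mu)P\|\le\sum_{i\in B}O(p_i\sqrt\tau+p_i^2)=O(k\sqrt\tau+k^3\tau).$$
Lemma 3.7, (7) and the Lipschitz property give
$$\mathbb E\Delta(\hat\mu P,\mu P)\le\mathbb E\Delta(\hat\mu P,(\mathbb E\hat\mu)P)+3\zeta\le k/m+6\cdot2^{-k}+3\zeta.$$
Take $\tau=c\epsilon^4/(k\bar r)^2$, so that $15\bar r\zeta\le\epsilon^2/2$. By Lemma 3.10 and (5), some choice of samples satisfies (4) with $\nu=\sum_{i\notin I}\nu_i$. Finally, $\|\nu\|\le32k\bar r$ and $|I|\le kh/\tau$. This proves part (a). ∎

For fair coins, one sample of a block together with its reflection already cancels the first-order error.

*Proof of Theorem 3.3.* Apply Lemma 3.9 with $k=6$ and $\tau=\beta=c\epsilon^2/h$. There are $O(h^2/\epsilon^2)$ parts.

Fix a block $B$ with law $\mu$. Let $z$ be the sum of both values of all its coins, and let $Y,Y'$ be independent samples of $\mu$. Then $z-Y\sim\mu$, so the random fair coin $\hat\mu=\frac12(\delta_Y+\delta_{z-Y})$ has mean $\mu$. Define $\hat\mu'$ from $Y'$ in the same way. By convexity, $\mathbb E\Delta(\hat\mu P,\mu P)\le\mathbb E\Delta(\hat\mu P,\hat\mu'P)$.

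Both $a=Y-Y'$ and $b=z-Y-Y'$ are distributed as $\tilde X_B$. With $P'=P_1P_2P_3$ and $P''=P_4P_5P_6$,
$$(\hat\mu-\hat\mu')P=-\tfrac12\,\delta_{Y'}(\delta_aP'-P')(\delta_bP''-P'').$$
Let $t=\max(\rho(a),\rho(b))\le\sqrt2$. Write $\delta_aP'-P'=g'+e'$ with $e'=(\delta_aP'-3P')_+$. Lemma 3.6 gives $\|e'\|=O(t^3)$. Pointwise,
$$|g'|\le(1+\sqrt3)\sqrt{P'}\,\big|\sqrt{\delta_aP'}-\sqrt{P'}\big|.$$
Since $\rho_{P'}\le\rho_{P_1}\le\sqrt6\,\rho$, it follows that $\sum_xg'(x)^2/P'(x)=O(t^2)$, and hence $\|g'\|=O(t)$. Decompose $\delta_bP''-P''=g''+e''$ in the same way.

The convolution $g=g'g''$ satisfies, by Cauchy–Schwarz,
$$\sum_x\frac{g(x)^2}{P(x)}\le\sum_x\frac{g'(x)^2}{P'(x)}\cdot\sum_x\frac{g''(x)^2}{P''(x)}=O(t^4).$$
The other three terms of $(g'+e')(g''+e'')$ have norm $O(t^4)$. As $\hat\mu'P\ge\frac12\delta_{Y'}P$, inequality (3) gives $\Delta(\hat\mu P,\hat\mu'P)=O(t^4)$.

A fair coin always has $\rho_0(\tilde X_i)^2\le2\mathbb E\rho_0(\tilde X_i)^2$. Thus $\sum_{i\in B}\rho_0(\tilde X_i)^2\le16\beta$, and Lemma 3.8 with $p=4$ gives $\mathbb Et^4=O(\beta^2)$. By Lemma 3.10, replacing every block by its coin gives expected $\Delta$ at most $O(h/\beta)\cdot O(\beta^2)\le\epsilon^2$. ∎

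## 4 A Characterization of Size-Free Learning

For an integer random variable $X$, let $Q_X(t)=\mathbb E\min(\tilde X^2/t^2,1)$.

**Definition 4.1.** For $K\ge2$ and $\alpha\in(0,2]$, $X$ is *$(K,\alpha)$-Feller* if $Q_X(\lambda t)\le(K/\lambda)^\alpha Q_X(t)$ for all $t,\lambda\ge1$. A family is *Feller* if one pair $(K,\alpha)$ works for all its members.

This is a uniform version of Feller's criterion for stochastic compactness of sums of i.i.d. variables [Fel67]. The next theorem is proved in Appendix C.

**Theorem 4.2 (Learning).** *Fix $\alpha\in(0,2]$. A sum of any number of independent $(K,\alpha)$-Feller variables can be learned from $\tilde O(A\,\epsilon^{-\max(2,1+1/\alpha)})$ samples with $\mathrm{poly}(K/\epsilon)$ arithmetic operations. Here $A=O(K)$ if $\alpha=2$, and $A=O(K^{2+4/\alpha})$ otherwise.*

**Minimality of the condition.** Call an integer variable $X^*$ an *$\eta$-perturbation* of $X$ if they can be coupled so that $|X^*-X|\le\eta|X-x_0|$, for an integer median $x_0$ of $X$. Let $\mathcal D^\eta$ consist of all $\eta$-perturbations of members of $\mathcal D$.

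**Theorem 4.3 (Characterization).** *For every family $\mathcal D$ of laws on $\mathbb Z$ and every $\eta\in(0,1/2]$, the following are equivalent.*

1. *$\mathcal D$ is Feller.*
2. *$\mathcal D^\eta$-sums of all orders can be learned with $\mathrm{poly}(1/\epsilon)$ samples and arithmetic operations.*
3. *$\mathcal D^\eta$-sums can be learned to accuracy $10^{-3}$ from a finite number of samples that does not depend on the order.*

The perturbation cannot be omitted. For example, the family of all geometric laws is not Feller, yet its sums are log-concave and therefore learnable.

*Proof.* Translate $X$ so that $x_0=0$, and put $q(t)=\mathbb E\min(X^2/t^2,1)$. The triangle inequality and the symmetrization inequality $\Pr[|\tilde X|>u]\ge\frac12\Pr[|X|>u]$ give $q/2\le Q_X\le4q$. A perturbation keeps $0$ as a median and changes $q$ by a factor of at most $4$. So (1) implies that $\mathcal D^\eta$ is Feller, and Theorem 4.2 gives (2). Clearly (2) implies (3).

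Now suppose $\mathcal D$ is not Feller, and consider any learner with $m$ samples.

**Step 1: A visible jump.** For every $K\ge32$ there are $X\in\mathcal D$ and $t\ge1$ with $Q_X(Kt)>Q_X(t)/2$. Otherwise, iteration would show that $\mathcal D$ is $(K,1/\log_2K)$-Feller. Thus $q(Kt)>q(t)/16$.

Put $u=\sqrt K\,t$ and $p=\Pr[|X|>u]$. Since $q(Kt)\le p+q(t)/K$, we have $q(t)/32\le p\le q(t)$. Take $n=\lceil1/(4q(t))\rceil$ copies of $X$, so that $1/128\le np\le5/4$, and let $b=(n-1)\mathbb E[X\mathbf 1\{|X|\le t\}]$.

Fix $n-1$ of the copies. By a union bound and Chebyshev's inequality, except with probability $(n-1)q(t)\le1/4$, they all lie in $[-t,t]$ and their sum is within $t$ of $b$. So with probability at least $3np/4\ge1/200$, exactly one copy exceeds $u$ in absolute value and the others sum to within $t$ of $b$.

**Step 2: Hiding residues in the jump.** Let $\ell=\lfloor\eta u\rfloor$ and $k=100m$. Draw $z_1,\dots,z_k$ independently and uniformly modulo $\ell$. Define $X^z$ as follows: when $|X|>u$, pick a uniform label $j\in[k]$ and round $X$ up to the first integer congruent to $z_j$. Otherwise leave $X$ unchanged. This is an $\eta$-perturbation. The target $S$ is a sum of $n$ independent copies of $X^z$.

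Let $U$ be the set of labels not used in generating the learner's samples. At most $5m/4$ labels are used on average, so $|U|\ge k/2$ with probability at least $39/40$. Define
$$E=\{x:\ x\equiv z_j+y\pmod\ell\text{ for some }j\in U\text{ and integer }y\text{ with }|y-b|\le t\}.$$
If $|U|\ge k/2$, the target gives $E$ mass at least $1/400$.

Given $U$, the residues $(z_j)_{j\in U}$ are independent of the learner's output. So the output gives $E$ expected mass at most $3kt/\ell$, which tends to $0$ as $K\to\infty$. For large $K$, the error therefore exceeds $10^{-3}$ with probability at least $0.9$. The same then holds for some fixed $z$, so (3) fails. ∎

## A General Tools

**Fact A.1** ([DL01]). Given $M\ge2$ laws, one of them $\epsilon$-close to the target, $O(\log M/\epsilon^2)$ samples suffice to select one that is $O(\epsilon)$-close, with probability $0.99$.

**Fact A.2** ([ADLS17, Theorem 1]). A law on an integer interval that is $\epsilon$-close to a histogram with $t$ pieces can be learned to accuracy $O(\epsilon)$, with probability $0.9$, from $O(t/\epsilon^2)$ samples in nearly linear time. (On $\mathbb Z$, first restrict to the range of $O(1/\epsilon)$ samples.)

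**Fact A.3** ([DDO+13]). A sum of independent variables in $\{0,\dots,N\}$ is $\epsilon$-close either to a law on $\mathrm{poly}(N/\epsilon)$ points or to $dZ+Y$. Here $1\le d\le N$, $Z$ is a discretized Gaussian, and $Y\in\{0,\dots,d-1\}$ is independent of $Z$.

**Fact A.4** ([BMM22]). A log-concave law on $\mathbb Z$ with variance $v$ has no atom larger than $C/\sqrt{1+v}$.

**Fact A.5** (Kolmogorov–Rogozin). A sum of $n$ independent integer variables, none with an atom larger than $1-\gamma$, has no atom larger than $C/\sqrt{\gamma n}$.

**Fact A.6** (Raikov). The $j$-fold sumset of a nonempty closed set $T\subseteq\mathbb R/\mathbb Z$ has measure at least $\min(1,j|T|)$.

## B Covering and Learning Weighted Sums

*Proof of Theorem 3.4.* Since $\mathbb E|S|\le nN$, we have $H(S)=O(\log(nN))$. Apply Theorem 3.2(b) with accuracy $\epsilon/4$. Let $T$ be a large constant times its bound on $|I|+rm$.

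The absolute values of all sampled points have expected total at most $mnN$. So with probability at least $3/4$, they are all at most $4mnN$. Fix a realization with this property that also satisfies (4).

Replace each $X_i$, $i\in I$, by an element of an $(\epsilon/T)$-cover of $\mathcal D$. The result is within $\epsilon/2$ of $S$. It is specified by $|I|$ cover elements and $rm$ integers of absolute value at most $4mnN$, so there are at most $(nNT\cdot M(\epsilon/T))^T$ possible results. For each, pick a $\mathcal D$-sum of order $n$ within $\epsilon/2$ of it. These sums form a proper $\epsilon$-cover. ∎

*Proof of Theorem 3.5.* We list candidates for both cases of Fact A.3. In the first case, $S$ has an atom of mass at least $1/\mathrm{poly}(N/\epsilon)$. Fact A.5 then gives $n\le\mathrm{poly}(N/\epsilon)/\gamma$. Theorem 3.4, with $\kappa=1/\gamma$ and $M(\epsilon)=O(N/\epsilon)$, supplies $\exp(\tilde O(\log^3N/(\gamma\epsilon^2)))$ candidates.

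In the second case, $S\bmod d$ is $\epsilon$-close to $Y$, and $\lfloor S/d\rfloor$ is $\epsilon$-close to $Z$. Now $S\bmod d$ is a sum of $(1/\gamma)$-reasonable variables in $\mathbb Z/d\mathbb Z$, and its entropy is at most $\log N$ for every $n$. Apply Theorem 3.2(b) in this group and round the biases of the summands in $I$. This gives a cover $\mathcal C_d$ for $S\bmod d$, with the same size bound as above.

A discretized Gaussian is $\epsilon$-close to a histogram with $\tilde O(1/\epsilon)$ pieces. For every $d\le N$, run Fact A.2 on $\lfloor S/d\rfloor$ to obtain $\hat Z_d$, reusing one sample of size $\tilde O(1/\epsilon^3)$. Only the run for the correct $d$ needs to succeed. Add the candidates $d\hat Z_d+Y'$ for all $d\le N$ and $Y'\in\mathcal C_d$.

In either case some candidate is $O(\epsilon)$-close to $S$. Apply Fact A.1 with fresh samples and rescale $\epsilon$. ∎

## C The Proof of Theorem 4.2

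Constants may depend on $\alpha$. In this appendix, $\|\theta\|$ is the distance from $\theta$ to $\mathbb Z$. Let $\nu$ be $\sum_i\mathcal L(\tilde X_i)$ restricted to $\mathbb Z\setminus\{0\}$. Put
$$Q(t)=\int\min(x^2/t^2,1)\,d\nu,\qquad\psi(\theta)=\int(1-\cos2\pi\theta x)\,d\nu,$$
and let $T_L=\{\theta\in\mathbb R/\mathbb Z:\psi(\theta)\le L\}$. Then $Q$ satisfies the inequality of Definition 4.1, and $\sqrt\psi$ is subadditive. The characteristic function $\varphi(\theta)=\mathbb Ee^{2\pi\mathrm i\theta S}$ satisfies $|\varphi|^2\le e^{-\psi}$.

**Lemma C.1.** *There are $s\ge1$ and $D=O(K^{1+4/\alpha})$ such that, for all $L\ge1$:*

- *(a) $\mathbb E\min(\tilde S^2/t^2,1)\le Q(t)\le(s/t)^\alpha$ for $t\ge s$.*
- *(b) Every $\theta\in T_L$ has $\|q\theta\|\le DL^{1/\alpha}/s$ for some positive integer $q=O(K)$.*
- *(c) $|T_L|\le AL^{1/\alpha}/s$, with $A$ as in Theorem 4.2.*

*Proof.* Let $\sigma=\min\{t\ge1:Q(t)\le1\}$ and $\Lambda=Q(1)$. Put $s=K\sigma$ if $\alpha<2$, and $s=K\max(1,\sqrt\Lambda)$ if $\alpha=2$. Since $Q(t)\ge\Lambda/t^2$ for $t\ge1$, we always have $s\le K\sigma$.

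(a) For the first inequality, truncate each $\tilde X_i$ at $t$ and use a union bound and the variance of the truncated sum. The second inequality is the Feller condition, applied from $\sigma$ or from $1$.

(b) Let $K_1=2^{1/\alpha}K$. For $t\ge1$ we have $Q(K_1t)\le Q(t)/2$, and hence $\int_{|x|\le K_1t}x^2\,d\nu\ge t^2Q(t)/2$.

Suppose $\theta\in T_L$ and $0<|\theta|\le1/(2K_1)$, and take $t=1/(2K_1|\theta|)$. As $1-\cos2\pi y\ge8y^2$ for $|y|\le1/2$, we get $L\ge Q(t)/K_1^2$. If $t<\sigma$, then $1=Q(\sigma)\le(Kt/\sigma)^\alpha Q(t)$. Whether or not $t<\sigma$, it follows that $|\theta|\le(K_1^2L)^{1/\alpha}/\sigma$.

For general $\theta\in T_L$, Dirichlet's theorem gives $q\le3K_1$ with $\|q\theta\|\le1/(2K_1)$. Also $\psi(q\theta)\le q^2L$. The bound just proved gives $\|q\theta\|\le(9K_1^4L)^{1/\alpha}/\sigma$, which is (b).

(c) The general bound follows from (b) by a union bound over $q$. For $\alpha=2$ we use Halász's sumset argument [Hal77]. The claim is trivial if $\Lambda<2L$, so let $j=\lfloor\sqrt{\Lambda/(2L)}\rfloor\ge1$. The function $\psi$ has mean $\Lambda$ and is at most $2\Lambda$, so $|T_{\Lambda/2}|\le2/3$. The $j$-fold sumset of $T_L$ lies in $T_{\Lambda/2}$. By Fact A.6, $|T_L|\le1/j\le3\sqrt{L/\Lambda}$. ∎

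**The algorithm.** Set
$$J=\lceil\alpha^{-1}\log_2(C/\epsilon)\rceil,\qquad L=\lceil C\log(K/\epsilon)\rceil,\qquad m=\lceil AL^{4+1/\alpha}\epsilon^{-\max(2,1+1/\alpha)}\rceil.$$

1. Draw one sample $x_0$, and work from now on with $S_0=S-x_0$. Let $R$ be the maximum of $1$ and the absolute values of $\lceil5/\epsilon\rceil$ samples of $S_0$. Put $M=4R$ and $r_j=2^{-j}R$.
2. For $0\le j<J$, let shell $j$ be $\{r_j/2<|x|\le r_j\}$ and let $w_j(x)=\sin(2\pi2^jx/M)$. Let shell $J$ be $\{|x|\le r_J\}$ and let $w_J=1$. Then $|w_j|\ge1/\sqrt2$ on shell $j$.
3. Call $\xi\in\mathbb Z/M\mathbb Z$ a *candidate* for $j$ if $\|q(\xi+d)/M\|\le2^{J+2}DL^{1/\alpha}/M$ for some $1\le q\le3K_1$ and $d\in\{0,\pm2^j\}$. There are $\mathrm{poly}(K/\epsilon)$ candidates, and they can be listed directly.
4. From $m$ new samples, form the empirical estimates $\hat v_j$ of $v_j=\mathbb Ew_j(S_0)^2$ and, for each candidate, $\hat F_j(\xi)$ of $F_j(\xi)=\mathbb E[w_j(S_0)e^{-2\pi\mathrm i\xi S_0/M}]$.
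5. Let $\tau_j=C\sqrt{(\hat v_j+L/m)L/m}$. Keep the coefficients with $|\hat F_j(\xi)|>2\tau_j$ and set all others to zero. On shell $j$, let $f$ be the real part of their inverse Fourier transform, divided by $w_j$. Output the normalized positive part of $f$, shifted by $x_0$.

Since $|f|\le\mathrm{poly}(K/\epsilon)/M$, the output can be sampled by rejection from the uniform law on $[-R,R]$.

**Analysis.** With probability at least $0.9$, all of the following hold.

- $\Pr[|S_0|>R]\le\epsilon$ and $R\le2^Js$. The second bound uses Lemma C.1(a).
- $\mathbb E\min(S_0^2/(2^ls)^2,1)\le CJ2^{-l\alpha}$ for $0\le l\le J$. This uses Lemma C.1(a) and Markov's inequality over $x_0$.
- Each $\hat v_j+L/m$ is within a constant factor of $v_j+L/m$, and $|\hat F_j-F_j|\le\tau_j$ on all candidates. This is Bernstein's inequality with a union bound.

Let $s'=\min(s,M)$ and $u_j=\max(1,r_j/s')\le2^J$. For $j<J$ we have $w_j(x)^2\le3\min(x^2/r_j^2,1)$, and $u_J=1$. So the second event gives $v_j=O(Ju_j^{-\alpha})$ for all $j$.

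For $|\theta|\le1/s$ we have $\psi(\theta)\le20Q(s)\le20$. So for $l\ge1$, the intervals of length $1/\max(M,s)$ around the points $\xi/M\in T_l$ have disjoint interiors and lie in $T_{36l}$. By Lemma C.1(c), there are $O(Al^{1/\alpha}M/s')$ such points. Summing over levels $l\ge L$ gives
$$\sum_{\xi/M\notin T_L}|\varphi(\xi/M)|^2=O(Ae^{-L/2}M/s').$$

Call $\xi$ *heavy* if $(\xi+d)/M\in T_L$ for some $d\in\{0,\pm2^j\}$. By Lemma C.1(b) and $M\le2^{J+2}s$, every heavy $\xi$ is a candidate. Its error after thresholding is at most $3\tau_j$. At any other $\xi$, the error is at most $|F_j(\xi)|\le\max_d|\varphi((\xi+d)/M)|$. Since $e^{-L/2}\le m^{-2}\le\tau_j^2$, the squared errors sum to $O(AL^{1/\alpha}\tau_j^2M/s')$.

Shell $j$ has at most $3u_js'$ points. By Parseval and Cauchy–Schwarz, the $\ell^1$ distance on this shell between $f$ and the law of $S_0\bmod M$ is
$$O\Big(\sqrt{AL^{1+1/\alpha}\,u_j(v_j+L/m)/m}\Big).$$
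Here $u_j(v_j+L/m)=O(J\max(1,\epsilon^{1-1/\alpha}))$. By the choice of $m$, the $J+1$ shells contribute $O(\epsilon)$ in total. Reduction modulo $M$ and restriction to $[-R,R]$ cost at most $2\epsilon$ more. Rescaling $\epsilon$ completes the proof. ∎

## D Applications and Examples

**Reasonable variables.** Any gauge on $\mathbb Z$ has $\rho(y)\le|y|\rho(1)$. Hence an integer variable $Y$ is $\kappa$-reasonable with $\kappa=\mathbb E\tilde Y^4/\Pr[|\tilde Y|=1]^2$, whenever this is finite.

Suppose, as in [KSZ22], that $Y$ is unimodal, has fourth central moment at most $B$, and has no atom above $1-\gamma$. Some $\ell=O(1+(B/\gamma)^{1/4})$ consecutive integers carry mass at least $1-\gamma/2$. So a mode has mass at least $1/(2\ell)$, and by unimodality one of its neighbors has mass at least $\gamma/(2\ell)$. Thus $\kappa=\mathrm{poly}(B,1/\gamma)$.

For fixed $B$, $\gamma$ and range of modes, the family $\{aY:a\in\mathbb Z,\ |a|\le N\}$ has $M(\epsilon)\le N\exp(\mathrm{poly}(1/\epsilon))$, by truncating $Y$ and rounding its probabilities. Theorem 3.4 then gives the covers of Informal Theorem 2. Fact A.1 turns them into proper learners with $\mathrm{poly}(\log(nN),1/\epsilon)$ samples.

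**Feller variables.** For $t\ge1$ we have $\Pr[\tilde X\ne0]\le t^2Q_X(t)\le\mathbb E\tilde X^2$. So $X$ is $(K,2)$-Feller whenever $\mathbb E\tilde X^2\le K^2\Pr[\tilde X\ne0]$.

This includes every law on $K$ consecutive integers. Hence Theorem 4.2 recovers the $\tilde O(K/\epsilon^2)$ bound of [DKS16], and for $\alpha=2$ it is optimal up to logarithms. It also includes every law with variance at most $v$ and no atom above $1-\gamma$, with $K=O(1+\sqrt{v/\gamma})$. In particular it includes the summands of [KSZ22].

Finally, for $0<\alpha<2$, the Zeta law $\Pr[X=x]\propto x^{-1-\alpha}$ has $Q_X(t)=\Theta(t^{-\alpha})$. It is therefore $(K,\alpha)$-Feller for some $K=K(\alpha)$, even when $\alpha\le1$ and its mean is infinite.
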